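# Rank inequalities in four-index hub location models and the surplus of hypergraph cuts

Claude

*Autonomous unpublished manuscript*

**Keywords:** Location; Combinatorial optimization; Conflict graph; Rank inequality; Hypergraph cut

**Abstract.** In four-index hub location models, every quadruple of nodes gives a clique inequality with six variables. When $m$ of these inequalities are added, the right-hand side can be lowered to the largest number of quadruples that a set of hubs splits evenly. We show that the least possible value of this number is $3m/8+\Theta(m^{2/3})$. The underlying bound applies to cuts of hypergraphs, and leads us to decide a conjecture of Conlon, Fox, Kwan and Sudakov. It states that, for fixed $2\le r\le k$ with $k\ge4$ or $r\ge3$, every $k$-uniform hypergraph with $m$ edges has an $r$-cut that exceeds the average by $\Omega(m^{2/3})$. We prove it for all such pairs $(k,r)$ other than $(3,3)$ and $(4,3)$. For these two pairs it is false, and the least surplus is $m^{2/3}(\log m)^{-1/3+o(1)}$.

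## 1. Introduction

In a hub location problem, some nodes of a set $V$ are selected as hubs, and the traffic of every origin–destination (OD) pair is routed through them. Four-index models (Campbell 1994) use a binary variable $x_{ijuv}$ that equals 1 if the traffic from $i$ to $j$ visits the hubs $u$ and $v$, in this order. Under the usual assumption that hubs serve themselves, a variable with four different indices can equal 1 only if $u,v$ are hubs and $i,j$ are not. Two such variables are therefore in conflict when an endpoint of one is a hub of the other.

Landete and Peiró (2024) studied the cliques produced by these conflicts. They found that at most ten OD pairs can occur in one of them (see Király, Nagy, Pálvölgyi, and Visontai 2012 for the same number in terms of set pairs). Their basic inequality is associated with a quadruple $e=\{i,j,u,v\}$:

$$x(e):=x_{ijuv}+x_{juvi}+x_{uvij}+x_{viju}+x_{iujv}+x_{jviu}\le1. \tag{1}$$

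A way to involve more OD pairs is to allow a larger right-hand side. Let $H$ be a family of $m$ quadruples. Since $x(e)=1$ forces $e$ to contain exactly two hubs, the rank inequality

$$\sum_{e\in H}x(e)\le \operatorname{rk}(H):=\max_{Y\subseteq V}\big|\{e\in H:|e\cap Y|=2\}\big| \tag{2}$$

is valid, and the conflicts above imply no smaller right-hand side. A random $Y$ shows that $\operatorname{rk}(H)\ge 3m/8$. We ask how close to this value the rank can be.

This is a question on cuts of hypergraphs. An *$r$-cut* of a $k$-uniform hypergraph is a coloring of its vertices with $r$ colors, and its size is the number of edges that receive all the colors (Erdős and Kleitman 1968). The *surplus* is the largest size of an $r$-cut minus the average size. Let $\operatorname{sp}_{k,r}(m)$ be the least surplus of a $k$-uniform hypergraph with $m$ distinct edges.

Edwards (1973) showed that $\operatorname{sp}_{2,2}(m)$ has order $m^{1/2}$, and the case $(k,r)=(3,2)$ behaves in the same way. For all the other pairs $2\le r\le k$, Conlon, Fox, Kwan, and Sudakov (2019) proved a lower bound of order $m^{5/9}$. They conjectured that the order $m^{2/3}$, given by random hypergraphs, is the correct one. Räty and Tomon (2025) obtained $m^{3/5-o(1)}$ for $r\in\{k-1,k\}$. Janzer and Portier (2025) obtained $m^{2/3-\varepsilon}$ when $k$ is large in terms of $\varepsilon$. They also obtained $m^{3/4}$ for *linear* hypergraphs, in which two edges share at most one vertex.

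### Our contribution

We decide the conjecture for every pair $(k,r)$, as shown in Table 1.

**Table 1.** Order of $\operatorname{sp}_{k,r}(m)$ for fixed $2\le r\le k$ with $k\ge4$ or $r\ge3$.

| $(k,r)$ | Lower bound | Upper bound | Conjecture |
|---|---|---|---|
| $(3,3)$, $(4,3)$ | $m^{2/3}/(\log m)^{1/3}$ | $m^{2/3}(\log\log m/\log m)^{1/3}$ | False |
| All others | $m^{2/3}$ | $m^{2/3}$ | True |

The lower bounds are proved in Section 2. They follow from a theorem on polynomials, which also shows that the least right-hand side in (2) is $3m/8+\Theta(m^{2/3})$. The counterexamples are constructed in Section 3, and Section 4 contains some conclusions.

Three known ideas are used. Rounding correlated Gaussian variables goes back to Goemans and Williamson (1995). Bounding the surplus of a hypergraph through the energy of a matrix is due to Räty and Tomon (2025). Letting one class of variables respond to random values of the others appears in Håstad and Venkatesh (2004) and in Dinur, Friedgut, Kindler, and O'Donnell (2007). The responses may be strongly correlated, which makes the cut smaller. Our main new step is to pay for this loss by amplifying the other classes along suitable eigenspaces.

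## 2. New bounds for hypergraph cuts and rank inequalities

**Notation 1.** Let $H$ be a $k$-uniform hypergraph on $V$ with $m\ge2$ edges. In all the lower bounds, edges may be repeated. Fix real numbers $c_2,\dots,c_k$, let $d$ be the largest index with $c_d\neq0$, and put

$$f(\xi)=\sum_{e\in H}\ \sum_{I\subseteq e,\ |I|\ge2}c_{|I|}\prod_{v\in I}\xi_v,\qquad S=\max_{\xi\in[-1,1]^V}f(\xi).$$

For $u\ne v$, let $\Lambda_{uv}$ be the number of edges containing $u$ and $v$, and let $\Lambda_{vv}=0$. The *energy* is $\mathcal E=\operatorname{tr}|\Lambda|$, where $|\Lambda|=(\Lambda^2)^{1/2}$.

**Assumption 1.** We assume that $c_2<0$ and $d\ge3$. In this section, the positive constants $c,C$ and all implied constants depend only on $k,c_2,\dots,c_k$.

We write $\|\cdot\|$ for the Euclidean norm of an array, $\|\cdot\|_{\rm op}$ for the operator norm, and $\preceq$ for the positive semidefinite order. Note that $1\le\|\Lambda\|\le\mathcal E$ and $|\langle\Lambda,M\rangle|\le\mathcal E\|M\|_{\rm op}$. The operator norm of a nonnegative matrix is at most its largest row or column sum. A *flattening* of a tensor is the matrix obtained by using some of its modes as row indices and the others as column indices.

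### Gaussian estimates

All the functions below are smooth, with derivatives of polynomial growth. We use four standard facts (see Janson 1997, Nualart 2006, Vershynin 2018), in which $g$ is a standard Gaussian vector.

- **(G1)** If $\mathbb E_t$ refers to the centered Gaussian law with covariance $(1-t)\Sigma^0+t\Sigma^1$, then $\frac{d}{dt}\mathbb E_tF=\frac12\sum_{u,v}(\Sigma^1-\Sigma^0)_{uv}\,\mathbb E_t\partial_u\partial_vF$.
- **(G2)** $\operatorname{Var}F(g)\le\mathbb E\|\nabla F\|^2$.
- **(G3)** If $\partial_a^*=g_a-\partial_a$, then $\mathbb E(\sum_a\partial_a^*G_a)^2\le\sum_a\mathbb EG_a^2+\sum_{a,b}\mathbb E(\partial_bG_a)^2$.
- **(G4)** For polynomials in $g$ and $1\le p<\infty$, the $L^p$ norm is at most a constant times the $L^1$ norm. The constant depends only on $p$ and the degree.

**Lemma 1.** *Let $(Z_v)_{v\in I}$ be a centered Gaussian vector with covariance $\Sigma$ and $|I|\le k$. Put $\Pi(I)=\prod_{v\in I}\sin Z_v$ and $\alpha_v=\mathbb E\cos Z_v$.*

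*(a) If $I=\{u,v\}$, then $|\mathbb E\Pi(I)|\le|\Sigma_{uv}|$ and $\mathbb E\Pi(I)=\alpha_u\alpha_v\Sigma_{uv}+O(\Sigma_{uv}^2)$.*

*(b) If $|I|\ge3$, then $\mathbb E\Pi(I)=O(\sum_{u\ne v}\Sigma_{uv}^2)$.*

*(c) If $I$ is partitioned into sets $I',I''$ of even size, then $\mathbb E\Pi(I)=\mathbb E\Pi(I')\,\mathbb E\Pi(I'')+O(\sum_{u\in I',v\in I''}\Sigma_{uv}^2)$.*

*(d) If $X=\langle a,g\rangle$ and $\partial$ is the derivative along the vector $a$, then*
$$\big|\mathbb E[G(g)\sin X]-\mathbb E\cos X\cdot\mathbb E\,\partial G\big|\le\mathbb E|\partial^2G|.$$

**Proof.** Split the variables into groups: singletons in (a) and (b), $I'$ and $I''$ in (c), and $X$ and $g$ in (d). Multiply the covariances between different groups by $t\in[0,1]$, and let $\phi(t)$ be the resulting expectation.

In (a)–(c), all the partial derivatives of $\Pi(I)$ are bounded by 1. By (G1), $|\phi'|\le\sum|\Sigma_{uv}|$ and $|\phi''|\le(\sum|\Sigma_{uv}|)^2$, with sums over the unordered pairs from different groups. In (d), (G1) gives $|\phi''|\le\mathbb E|\partial^2G|$.

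At $t=0$ the groups are independent, and an odd function of a group has mean zero. Hence $\phi(0)+\phi'(0)$ is the stated main term, with $\phi(0)=0$ in (a). Taylor's formula completes the proof. □

**Lemma 2.** *Let $T\in\mathbb R^{V_1\times\dots\times V_d}$. Suppose that every flattening that separates mode $d-1$ from mode $d$ has squared operator norm at most $\kappa$. Let $B=T(g_1,\dots,g_{d-2},\cdot,\cdot)$, where the $g_i$ are independent standard Gaussian vectors. For every function $h(g_1,\dots,g_{d-2})$ with values in $\mathbb R^{V_d}$,*

$$\mathbb E\|Bh\|^2\le C\kappa\sum_{U\subseteq[d-2]}\mathbb E\|\nabla_Uh\|^2 .$$

*Here $\nabla_U$ is the array of mixed derivatives that use one coordinate of each $g_i$ with $i\in U$. The corresponding bound holds for $B^{\top}$.*

**Proof.** Write multiplication by each Gaussian coordinate as $\partial+\partial^*$ and expand. Operators that belong to different $g_i$ commute. Consider the term in which the modes in $U$ carry $\partial^*$, and put $\bar U=[d-2]\setminus U$. This term is $\sum_a\partial_a^*G_a$, where $a$ runs over $\prod_{i\in U}V_i$ and $\partial^*_a$ is the corresponding product of operators. The array $G$ is the image of $\nabla_{\bar U}h$ under the flattening with row modes $U\cup\{d-1\}$.

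Applying (G3) once for each $i\in U$ bounds the second moment of this term by

$$\sum_{U'\subseteq U}\mathbb E\|\nabla_{U'}G\|^2\le\kappa\sum_{U'\subseteq U}\mathbb E\|\nabla_{U'\cup\bar U}h\|^2 .$$

There are $2^{d-2}$ terms, and the hypothesis is symmetric in the last two modes. □

### The main bound

**Lemma 3.** $\mathcal E\le CS$.

**Proof.** Let $P$ be the projection onto the span of the eigenvectors of $\Lambda$ with negative eigenvalue. Since $\operatorname{tr}\Lambda=0$, we have $\langle\Lambda,P\rangle=-\mathcal E/2$. For $0<\varepsilon\le1$, take a centered Gaussian vector $Z$ with unit variances and covariances $\varepsilon P_{uv}$, and put $\xi_v=\sin Z_v$. Parts (a) and (b) of Lemma 1 give

$$S\ge\mathbb Ef(\xi)\ge c\varepsilon\mathcal E-C\varepsilon^2\sum_{u,v}\Lambda_{uv}P_{uv}^2 .$$

The matrix $(P_{uv}^2)$ has row sums $P_{uu}\le1$, so the last sum is at most $\mathcal E$. It suffices to take $\varepsilon$ small. □

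**Definition 1.** Given $\Delta\ge1$, an edge is *light* if each of its vertices lies in at most $\Delta$ edges and each of its pairs lies in at most $\sqrt\Delta$ edges.

**Proposition 1.** *Suppose that at least $m/2$ edges are light. Then $S\ge cm/\sqrt\Delta$ if $d\ge4$, and $S\ge cm/\sqrt{\Delta\log m}$ if $d=3$.*

**Proof.** We split a tensor of light edges into pieces, and evaluate $f$ at a different random point for each piece.

*Step 1. The tensor.* By averaging, there is a partition $V_1,\dots,V_d$ of $V$ such that at least $\gamma m$ light edges meet every class, where $\gamma=d!/(2d^d)$. A *transversal* is a set with exactly one vertex in each class. Let $T$ equal $2^{-k}\Delta^{-1/2}$ on the transversals contained in a light edge, and zero on the others. Let $N_i$ be the Gram matrix of the slices of $T$ indexed by $V_i$. Then

$$\|T\|^2\le m/\Delta,\qquad (N_i)_{vv}\le1 .$$

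A flattening with at least two modes on each side has row and column sums at most 1, and hence operator norm at most 1.

*Step 2. The pieces.* Let $Q_{i,0}$ be the spectral projection of $N_i$ for $[0,2)$. For $s\ge1$, let $Q_{i,s}$ be the one for $[2^s,2^{s+1})$. Only $s\le\log_2m$ can occur. The tensor $T$ is the orthogonal sum of the components $(Q_{1,s_1}\otimes\dots\otimes Q_{d,s_d})T$.

For each component, sort the modes by increasing $s_i$, breaking ties by the index. Add up the components that have the same first mode, the same second mode, and the same value $s$ at the second mode. We call the resulting tensors $T^\pi$ *pieces*. They are orthogonal, their sum is $T$, and there are fewer than $d^2$ for each $s$.

When working with one piece, we put $K=2^s$ and rename the modes so that the first is $d$ and the second is $d-1$. Then $T^\pi=(P_1\otimes\dots\otimes P_d)T$, where:

- $P_{d-1}=Q_{d-1,s}$;
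- $P_d$ is a sum of projections $Q_{d,t}$ with $t\le s$;
- every other $P_i$ is a sum of projections $Q_{i,t}$ with $t\ge s$.

For $i<d$ we have $K(P_i)_{vv}\le1$, since $K=1$ or $KP_i\preceq N_i$. The Gram matrices of $T^\pi$ satisfy $N_i^\pi\preceq P_iN_i\preceq N_i$. It follows that $\delta_v^\pi:=(N_i^\pi)_{vv}\le1$ for $v\in V_i$. Together with the last sentence of Step 1, it also follows that Lemma 2 applies to $T^\pi$ with $\kappa=2K$.

Call $v$ *good* if $\sum_\pi\delta_v^\pi\le2d/\gamma$. Since $\sum_v\sum_\pi\delta_v^\pi=d\|T\|^2$, at most $\gamma m/(2\Delta)$ vertices are not good. They meet at most $\gamma m/2$ light edges. For a transversal $I$ of good vertices, let $A_I$ be the number of edges containing $I$, and put $A_I=0$ for the other transversals. Then

$$\sum_\pi\langle A,T^\pi\rangle=\langle A,T\rangle\ge cm/\sqrt\Delta. \tag{3}$$

Let $\Lambda'$ be obtained from $\Lambda$ by setting to zero the rows and columns of the vertices that are not good. Then $\operatorname{tr}|\Lambda'|\le\mathcal E$. Matrices indexed by one class are extended by zeros to all of $V$.

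*Step 3. The random point.* Fix a piece and independent standard Gaussian vectors $g_i\in\mathbb R^{V_i}$, for $i<d$. Put

$$Z_v=\sqrt K\,(P_ig_i)_v\quad(v\in V_i,\ i<d),\qquad Z_w=T^\pi(g_1,\dots,g_{d-1},e_w)\quad(w\in V_d),$$

where $e_w$ is a coordinate vector. All the variances are at most 1, so $\alpha_v=\mathbb E\cos Z_v\ge1/2$. Given $0<\tau\le1$, let $\tau_1=\dots=\tau_{d-2}=\tau$, $\tau_{d-1}=1$ and $\tau_d=\pm1$. Define $\xi_v=\tau_i\sin Z_v/(2\alpha_v)$ for good $v\in V_i$, and $\xi_v=0$ for the other vertices. Then $\xi\in[-1,1]^V$.

If all the vectors except $g_i$ are fixed, the variables $Z_v$ with $v\in V_i\cup V_d$ are centered and jointly Gaussian. Write $\operatorname{Cov}_i$ for their conditional covariance. Define a symmetric matrix $W$, with zero diagonal, by

$$W_{uv}=\begin{cases}\mathbb E[\operatorname{Cov}_i(Z_u,Z_v)^2],&u\in V_i,\ i<d,\ v\in V_i\cup V_d,\\ \mathbb E[\operatorname{Cov}_{d-1}(Z_u,Z_v)^2],&u,v\in V_d,\end{cases}$$

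and by $W_{uv}=0$ for the remaining pairs. We claim that

$$\sum_\pi K^{-1}\langle\Lambda',W\rangle\le C\mathcal E. \tag{4}$$

It suffices to show that the row of $\sum_\pi K^{-1}W$ at a good vertex has bounded sum. There are three kinds of entries.

- Inside $V_i$, $i<d$, we have $W_{uv}=K^2(P_i)_{uv}^2$. These entries contribute at most $K(P_i)_{uu}$ to row $u$. Over all the pieces this gives at most $2d^2\sum_t2^t(Q_{i,t})_{uu}\le4d^2$.
- For $u\in V_i$ and $w\in V_d$, the number $K^{-1}W_{uw}$ is the sum of the squares of the entries of $T^\pi$ that involve both $u$ and $w$. These entries contribute $\delta_u^\pi$ to row $u$ and, for each $i$, $\delta_w^\pi$ to row $w$.
- Inside $V_d$, the entries of row $w$ of $W$ add up to at most $\mathbb E\|B^\top h\|^2$. Here $B$ is the matrix of Lemma 2 for $T^\pi$, and $h=Be_w$. Since $\mathbb E\|\nabla_Uh\|^2=\delta_w^\pi$ for every $U$, this is at most $CK\delta_w^\pi$.

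This proves (4).

*Step 4. Monomials of degree at least three.* Let $3\le|I|\le k$. Put $I_i=I\cap V_i$, $\Pi(I)=\prod_{v\in I}\sin Z_v$ and $W(I)=\sum_{u,v\in I}W_{uv}$. We claim that

$$\mathbb E\Pi(I)=\begin{cases}K^{(d-1)/2}\,T^\pi_I\prod_{v\in I}\alpha_v+O(W(I)),&\text{if $I$ is a transversal},\\ O(W(I)),&\text{otherwise.}\end{cases} \tag{5}$$

Changing the sign of $g_i$ changes the sign of $Z$ on $V_i\cup V_d$. So the expectation vanishes unless all the $|I_i|$ have the same parity. Three cases remain.

First, suppose that all the sizes are even. Apply Lemma 1(c) conditionally to $I_i$ and $I_d$, for $i=1,\dots,d-1$ in turn. This gives $\mathbb E\Pi(I)=\prod_i\mathbb E\Pi(I_i)+O(W(I))$. By parts (a) and (b), used with $\operatorname{Cov}_{d-1}$ for $I_d$, a factor is $O(W(I)^{1/2})$ if $|I_i|=2$ and $O(W(I))$ if $|I_i|\ge4$. All the factors are at most 1 in absolute value and $|I|\ge4$, so (5) holds.

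Second, suppose that all the sizes are odd and $I$ is not a transversal. If $|I_d|\ge3$, apply Lemma 1(b) conditionally to $I_{d-1}\cup I_d$. Otherwise $|I_d|=1$ and $|I_i|\ge3$ for some $i<d$, and we apply it to $I_i\cup I_d$.

Third, let $I=\{v_1,\dots,v_{d-1},w\}$ be a transversal. Let $\partial_i$ be the derivative in $g_i$ along $\sqrt KP_ie_{v_i}$, a vector of norm at most 1. For nonempty $U\subseteq[d-1]$, put $Z_U=(\prod_{i\in U}\partial_i)Z_w$. Contracting a tensor with a vector of norm at most 1 does not increase its norm. Hence, for every $i\in U$,

$$\mathbb EZ_U^2\le\mathbb EZ_{\{i\}}^2=W_{v_iw}\le1 .$$

By (G4) and Hölder's inequality, a product of between two and $d$ factors $Z_U$ has $L^1$ norm $O(W(I))$.

Put $G_i=\partial_i\cdots\partial_1\sin Z_w$, with $G_0=\sin Z_w$. Applying Lemma 1(d) to $g_1,\dots,g_{d-1}$ in turn gives

$$\Big|\mathbb E\Pi(I)-\alpha_{v_1}\cdots\alpha_{v_{d-1}}\mathbb EG_{d-1}\Big|\le\sum_{i<d}\mathbb E|\partial_i^2G_{i-1}| .$$

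By the chain rule, each derivative here is a sum of products of factors $Z_U$, each multiplied by $\pm\sin Z_w$ or $\pm\cos Z_w$. Since $Z_w$ is linear in $g_i$, every product in $\partial_i^2G_{i-1}$ has at least two factors. The same holds in $G_{d-1}$, except for the term $Z_{[d-1]}\cos Z_w=K^{(d-1)/2}T_I^\pi\cos Z_w$. This proves (5).

The error terms in (5) contribute $O(\langle\Lambda',W\rangle)$ to $\mathbb Ef(\xi)$.

*Step 5. Monomials of degree two.* By the same sign changes, only pairs inside one class matter. By Lemma 1(a), the classes $V_1,\dots,V_{d-1}$ contribute

$$O\big(\tau^2K\mathcal E+K\langle|\Lambda'|,P_{d-1}\rangle+\langle\Lambda',W\rangle\big).$$

For $w\in V_d$, write $\alpha_w^{-1}\sin Z_w=Z_w+R_w$. Given $a\in\mathbb R^{V_d}$, the function $\sum_wa_wR_w$ is odd in $g_{d-1}$. Its gradient in $g_{d-1}$ is $Bh$, where $h_w=a_w(\alpha_w^{-1}\cos Z_w-1)$.

For every $U\subseteq[d-2]$ we have $\mathbb E\|\nabla_Uh_w\|^2\le Ca_w^2\delta_w^\pi$. For $U=\emptyset$ this follows from $|h_w|\le|a_w|(Z_w^2+\delta_w^\pi)$ and (G4). For the other sets it follows from the chain rule, (G4), and the equalities $\mathbb E\|\nabla_{U'}Z_w\|^2=\delta_w^\pi\le1$. Now (G2), followed by Lemma 2 with $g_{d-1}$ fixed, gives

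$$\mathbb E\Big(\sum_wa_wR_w\Big)^2\le CK\sum_wa_w^2\delta_w^\pi .$$

The covariance of $(Z_w)_{w\in V_d}$ is $N_d^\pi\preceq P_dN_d$. So the covariance of $(Z_w+R_w)_{w\in V_d}$ is at most $2P_dN_d+CKD$, where $D=\operatorname{diag}(\delta_w^\pi)$. The class $V_d$ therefore contributes $O(\langle|\Lambda'|,P_dN_d+KD\rangle)$.

*Step 6. Summation.* Put

$$b_\pi=K^{-1}\langle\Lambda',W\rangle+\big\langle|\Lambda'|,\ P_{d-1}+K^{-1}P_dN_d+D\big\rangle .$$

The sum of the matrices $P_{d-1}$ over all the pieces has bounded operator norm. So does the sum of the matrices $K^{-1}P_dN_d$, because $\sum_{s\ge t}2^{t+1-s}=4$. The sum of the matrices $D$ is bounded on the good vertices, and $|\Lambda'|$ vanishes outside them. With (4), this gives $\sum_\pi b_\pi\le C\mathcal E$.

For the appropriate sign $\tau_d$, Steps 4 and 5 yield

$$S\ge\mathbb Ef(\xi)\ge2^{-d}|c_d|\,\tau^{d-2}K^{(d-1)/2}\,|\langle A,T^\pi\rangle|-CK(\tau^2\mathcal E+b_\pi).$$

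Divide by $K^{(d-1)/2}$ and add over the pieces. By (3) and Lemma 3,

$$\tau^{d-2}\frac{m}{\sqrt\Delta}\le CS\Big(1+\tau^2\sum_{0\le s\le\log_2m}2^{-s(d-3)/2}\Big).$$

Take $\tau=1$ if $d\ge4$, and $\tau=(\log_2m)^{-1/2}$ if $d=3$. □

The next lemma deals with the vertices of large degree.

**Lemma 4.** *There is a constant $0<\eta<1/8$ with the following property. If at least $m/4$ edges meet a set $U\subseteq V$, and at most $\eta m$ edges have two or more vertices in $U$, then $S\ge\eta m$.*

**Proof.** Let $\xi$ equal $1$ on $U$ and $-\varepsilon$ elsewhere. At least $m/8$ edges have exactly one vertex in $U$, and each contributes $|c_2|(k-1)\varepsilon+O(\varepsilon^2)$. An edge that misses $U$ contributes $O(\varepsilon^2)$. Hence $S\ge(c\varepsilon-C\varepsilon^2-C\eta)m$. Choose $\varepsilon$ small, and then $\eta$. □

**Theorem 1.** *Under Assumption 1:*

*(a) if $d\ge4$, then $S\ge cm^{2/3}$;*

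*(b) if $d=3$, then $S\ge cm^{2/3}/(\log m)^{1/3}$;*

*(c) if $d\ge4$ and $H$ is linear, then $S\ge cm^{3/4}$.*

**Proof.** Take $\Delta=k\mathcal E/\eta$, and let $U$ be the set of vertices of degree greater than $\Delta$. Then $|U|\le km/\Delta$. The number of edges with two or more vertices in $U$ is at most $\mathbf 1_U^\top\Lambda\mathbf 1_U\le\mathcal E|U|\le\eta m$. By Lemma 4, we may assume that fewer than $m/4$ edges meet $U$.

The number of edges that contain a pair with $\Lambda_{uv}>\sqrt\Delta$ is at most $\|\Lambda\|^2/\sqrt\Delta\le\mathcal E^{3/2}$. If this number is at least $m/4$, Lemma 3 gives $S\ge cm^{2/3}$. Otherwise at least $m/2$ edges are light. Since $\Delta\le CS$, Proposition 1 gives (a) and (b).

For (c), take instead $\Delta=k\sqrt{m/\eta}$. At most $|U|^2\le\eta m$ edges have two or more vertices in $U$, and every edge that misses $U$ is light. Lemma 4 or Proposition 1 gives the result. □

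### Consequences for cuts and for hub location

**Theorem 2.** *Fix $2\le r\le k$ with $k\ge4$ or $r\ge3$. If $(k,r)\notin\{(3,3),(4,3)\}$, then $\operatorname{sp}_{k,r}(m)=\Theta(m^{2/3})$. For the two remaining pairs, $\operatorname{sp}_{k,r}(m)=\Omega(m^{2/3}/(\log m)^{1/3})$.*

**Proof.** Let $p(\mu)$ be the probability that $k$ independent colors with law $\mu$ include all $r$ colors. We regard $p$ as a polynomial on the hyperplane $\sum\mu_i=1$. By symmetry, its gradient vanishes at the uniform law $\bar\mu$.

Let $\mu_1$ and $\mu_2$ vary with a fixed sum, and put $t=\mu_1/(\mu_1+\mu_2)$. Then $p$ is a nonnegative combination of the concave functions $1-t^l-(1-t)^l$, $l\ge2$, and the combination is nonzero on the line through $\bar\mu$. So the second derivative at $\bar\mu$ in this direction is negative. Also, equalizing two coordinates never decreases $p$, so $\bar\mu$ is a maximizer.

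Next we bound the degree $d$ of $p$. Since $p$ is divisible by $\mu_1\cdots\mu_r$, we have $d\ge r$. If $r=2$, then $p=1-t^k-(1-t)^k$, which has degree at least 4 for $k\ge4$. If $r=3$, then $p/\mu_1$ takes the value $k(1-t^{k-1}-(1-t)^{k-1})$ at $(0,t,1-t)$, so $d\ge4$ for $k\ge5$. Thus $d\ge4$, except for the two excluded pairs, where $d\ge3$.

We can therefore choose a small vector $\psi$, with zero sum, such that

$$p(\bar\mu+t\psi)=p(\bar\mu)+\sum_{j=2}^d\binom kjc_jt^j,\qquad c_2<0,\quad c_d\ne0 .$$

Indeed, the first condition holds on a nonempty open cone and the second on a dense set. Color each vertex $v$ independently with law $\bar\mu+\xi_v\psi$. The probability that an edge is cut is symmetric in its variables and affine in each, so it is determined by the expansion above. The expected size of the cut is then $p(\bar\mu)m+f(\xi)$, and Theorem 1 gives the lower bounds.

For the upper bound we recall the argument of Conlon et al. (2019). Here $k\ge4$, so for large $m$ we can choose $m$ distinct edges at random on $n=\lceil m^{1/3}\rceil$ vertices. A fixed coloring cuts a fraction at most $p(\bar\mu)+O(1/n)$ of all the $k$-sets. Hoeffding's inequality and a union bound over the $r^n$ colorings give a hypergraph with surplus $O(m/n+\sqrt{mn})=O(m^{2/3})$. □

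If $H$ is linear, the $6m$ variables in (2) have different OD pairs. This is the situation that Landete and Peiró (2024) considered for cliques.

**Corollary 1.** *The least right-hand side in (2), over all the families of $m$ quadruples, is $3m/8+\Theta(m^{2/3})$. For linear families it is at least $3m/8+cm^{3/4}$, and it is at most $3m/8+Cm^{3/4}$ for infinitely many $m$.*

**Proof.** For $\xi\in\{-1,1\}^4$, the indicator of having exactly two positive coordinates is

$$\tfrac38-\tfrac18\sum_{i<j}\xi_i\xi_j+\tfrac38\xi_1\xi_2\xi_3\xi_4 .$$

A multilinear polynomial attains its maximum at a vertex of the cube, so Theorem 1 gives both lower bounds. The first upper bound is proved as in Theorem 2, because $6t^2(1-t)^2\le3/8$ on $[0,1]$.

For the second, draw $\lfloor n^2/200\rfloor$ independent quadruples on $n$ nodes, and keep those that share no pair with another draw. For large $n$, each is kept with probability at least $1/2$, whatever its value. Changing one draw changes the kept family by $O(1)$ quadruples. Apply the bounded differences inequality to the number kept, and to the number kept and evenly split by each of the $2^n$ sets $Y$. This gives a linear family with $m=\Theta(n^2)$ and rank at most $3m/8+O(n^{3/2})$. □

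## 3. The two exceptional cases

For $d=3$, all the scales $K$ have the same weight in Step 6. We now show that the resulting logarithm cannot be removed.

**Theorem 3.** *For $k\in\{3,4\}$, $\operatorname{sp}_{k,3}(m)=O\big(m^{2/3}(\log\log m/\log m)^{1/3}\big)$.*

All the constants in this section are absolute.

### 3.1. Penalizing unbalanced sets

Represent the color of a vertex $v$ by a cube root of unity $\omega_v$, and put $L_A=\sum_{v\in A}\omega_v$. For a triple, let

$$\varphi(u,v,w)=\operatorname{Re}\big(2\omega_u\omega_v\omega_w-\omega_u\bar\omega_v-\omega_u\bar\omega_w-\omega_v\bar\omega_w\big).$$

The indicator that the triple receives three colors is $\frac29(1+\varphi)$. A quadruple that receives three colors contains exactly two such triples. Let $\Phi(H)$ be the sum of $\varphi$ over the triples contained in the edges of $H$, counted with multiplicity. The size of the cut minus the average size is then $\frac29\Phi(H)$ for $k=3$, and $\frac19\Phi(H)$ for $k=4$.

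Consider $J$ disjoint sets of size $\nu$, with sums $L_1,\dots,L_J$, and put $L=\sum L_h$ and $Q=\sum|L_h|^2$. For the hypergraph of all the triples that meet three different sets,

$$\begin{aligned}\Phi&=\tfrac13\operatorname{Re}\Big(L^3-3L\sum L_h^2+2\sum L_h^3\Big)-\tfrac12(J-2)\nu\,(|L|^2-Q)\\&\le-\Big(\frac J6-1\Big)\nu|L|^2+2J\nu Q.\end{aligned} \tag{6}$$

Taking $\nu=1$, we see that the complete 3-uniform hypergraph on a set $A$ satisfies

$$\Phi\le-\tfrac16|A|\,|L_A|^2+3|A|^2. \tag{7}$$

**Lemma 5.** *Let $k\in\{3,4\}$. Let $\mathcal A$ be a nonempty family of disjoint sets whose sizes are powers of two, each at least 4. Let $q$ be a power of two with $24\sum_{A\in\mathcal A}|A|^2\le q^2$, and let $W$ be a set of $q$ new vertices. There is a $k$-uniform hypergraph with $O(q^3)$ distinct edges, all meeting $W$, such that every coloring satisfies*

$$\Phi\le-\frac q4\sum_{A\in\mathcal A}|L_A|^2+O\Big(q^2+q\sum_{A\in\mathcal A}|A|\Big).$$

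**Proof.** For $k=3$, take all the triples in $W$, and all the triples formed by a vertex of $W$ and two vertices of one set $A$. Those associated with $A$ contribute at most

$$2|A||L_A||L_W|-\frac q2|L_A|^2+\frac32q|A|\ \le\ \frac{4|A|^2}{q}|L_W|^2-\frac q4|L_A|^2+\frac32q|A| .$$

The terms in $|L_W|^2$ add up to at most $\frac q6|L_W|^2$, which is cancelled by (7) for $W$.

For $k=4$, identify $W$ and each $A$ with vector spaces over $\mathbb F_2$, and fix maps $\theta_A:W\to A$ with fibers of equal size. Take the quadruples in $W$ with sum zero. Take also the quadruples $\{a,a',a'',w\}$ with $a,a',a''\in A$ distinct, $w\in W$ and $a+a'+a''=\theta_A(w)$.

These quadruples cover each triple of the previous construction once, apart from fewer than $q|A|$ uncovered triples for each $A$. They also cover each triple inside $A$ exactly $q/|A|$ times, which adds at most $3q|A|$ by (7). □

### 3.2. The construction

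Let $J\ge8$ and $N\ge J^{J+2}$ be powers of two. Put $\nu=J^3N$ and $R_i=J^{i+1}$ for $i\in[J]$. Take disjoint copies $V_1,\dots,V_J$ of $\mathbb Z_J^3\times\mathbb Z_N$, and denote the coordinates of a vertex $v$ by $v_1,\dots,v_4$.

Identify $[J]$ with a vector space over $\mathbb F_2$, so that each triple of indices lies in exactly one quadruple with sum zero. Give each of these quadruples a cyclic order, and list each of its triples as three consecutive elements $(h,i,l)$.

For each listed triple and each $(\alpha,\beta)\in\mathbb Z_{JR_i}\times\mathbb Z_{R_i}$, choose a permutation $\rho_{hil\alpha\beta}$ of $\mathbb Z_J$. The hypergraph $H_3$ consists of the triples $(u,v,w)\in V_h\times V_i\times V_l$ with

$$\rho_{hil\alpha\beta}(u_1)=v_2+w_3,\qquad\text{where }\alpha=v_4\bmod JR_i,\quad\beta=w_4\bmod R_i. \tag{8}$$

For each ordered quadruple of indices as above, $H_4$ contains the sets with one vertex in each of its four classes such that all four triples belong to $H_3$ and the last coordinates add up to zero.

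Every edge of $H_3$ lies in exactly one edge of $H_4$. Indeed, the class and the last coordinate of the new vertex are determined. The three remaining instances of (8) then determine its other three coordinates, one each. Hence $\Phi(H_4)=\Phi(H_3)$, and both hypergraphs have $\Theta(J^2\nu^3)$ edges.

We use three kinds of partitions:

- $\mathcal X$ splits every $V_h$ according to $u_1$, and has $\sum|A|^2=\nu^2$.
- $\mathcal Y_i$ splits only $V_i$, according to $(v_2,\ v_4\bmod JR_i)$, and has $\sum|A|^2=\nu^2/(J^2R_i)$.
- $\mathcal Z_i$ splits every $V_l$ according to $(w_3,\ w_4\bmod R_i)$, and has $\sum|A|^2=\nu^2/R_i$.

Let $X$, $Y_i$ and $Z_i$ be the corresponding vectors of sums $L_A$. Let $\Theta_i$ be the sum of $(\mathbf 1_{H_3}(u,v,w)-1/J)\,\omega_u\omega_v\omega_w$ over the sets $V_h\times V_i\times V_l$, for all the listed triples with middle index $i$.

Within a listed triple of classes, two vertices from different classes lie in exactly $\nu/J$ edges of $H_3$. The quadratic terms of $\Phi(H_3)$ are therefore $1/J$ times those in (6), and

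$$\Phi(H_3)\le2\nu\sum_h|L_{V_h}|^2+2\sum_i|\Theta_i|. \tag{9}$$

**Lemma 6.** *There is a constant $C_0$ such that, for a suitable choice of the permutations, every coloring satisfies $|\Theta_i|\le C_0\sqrt{JR_i}\,\|X\|\|Y_i\|\|Z_i\|$ for all $i$.*

**Proof.** Choose the permutations independently and uniformly. For a nontrivial character $\chi$ of $\mathbb Z_J$, consider the trilinear form

$$F_{i,\chi}(x,y,z)=\sum_{h,l,\alpha,\beta}y_\alpha z_{l\beta}\sum_{a\in\mathbb Z_J}x_{ha}\,\bar\chi(\rho_{hil\alpha\beta}(a)),$$

where $(h,i,l)$ runs over the listed triples with middle index $i$. For fixed complex unit vectors $x,y,z$, it has mean zero.

Reveal the values of each permutation in decreasing order of $|x_{ha}|$. Exchanging the current value with a later one shows that each step changes the conditional mean by at most $4|x_{ha}y_\alpha z_{l\beta}|$. The squares of these bounds add up to at most 16. Azuma's inequality, applied to the real and imaginary parts, gives $\Pr(|F_{i,\chi}|>t)\le4e^{-t^2/64}$.

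The three spaces have dimension at most $JR_i$, so their unit spheres have $1/6$-nets of size at most $13^{2JR_i}$. The norm of the form is at most twice its maximum on these nets. By a union bound, we can fix the permutations so that every $F_{i,\chi}$ has norm at most $C_0\sqrt{JR_i}$.

Expanding condition (8) in characters gives

$$\Theta_i=\sum_{\chi\ne1}F_{i,\chi}\big(X,\widehat Y_i(\chi),\widehat Z_i(\chi)\big),$$

where the hats denote unitary Fourier transforms in $v_2$ and $w_3$. The Cauchy–Schwarz inequality and Parseval's identity complete the proof. □

**Proof of Theorem 3.** Fix a power of two $M\ge24C_0+8$. We add to $H_k$ several hypergraphs from Lemma 5, each with its own set of new vertices. We use $q=M\nu$ for $\mathcal X$, for each $\mathcal Y_i$ and for each family $\{V_h\}$. We use $q=M\nu/J$ for each $\mathcal Z_i$, which is allowed because $R_i\ge J^2$. This adds $O(J\nu^3)$ edges, so the resulting hypergraph $H$ has $\Theta(J^2\nu^3)$ edges, all distinct.

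Fix a coloring, and put $x=\|X\|$, $y_i=\|Y_i\|$, $z_i=\|Z_i\|/\sqrt J$ and $\lambda_i=J\sqrt{R_i}\,x/\nu$. By (9) and Lemmas 5 and 6,

$$\Phi(H)\le2C_0\nu\sum_i\lambda_iy_iz_i-\frac{M\nu}{4}\Big(x^2+\sum_i(y_i^2+z_i^2)\Big)+O(J\nu^2). \tag{10}$$

Since $|L_A|\le|A|$, we have $\lambda_iy_i\le x$ and $\lambda_iz_i\le\sqrt J\,x$. We distinguish three kinds of indices.

- If $\lambda_i\le1$, then $\lambda_iy_iz_i\le y_i^2+z_i^2$.
- If $i_0$ is the first index with $\lambda_{i_0}>1$, its term is at most $xz_{i_0}\le x^2+z_{i_0}^2$.
- If $i=i_0+t$ with $t\ge1$, then $\lambda_i>J^{t/2}$, so $\lambda_iy_iz_i\le J^{(1-t)/2}x^2$. These terms add up to at most $2x^2$.

Hence $\sum_i\lambda_iy_iz_i\le3x^2+\sum_i(y_i^2+z_i^2)$, and (10) gives $\Phi(H)\le CJ\nu^2$ for every coloring. If $H$ has $m'$ edges, its surplus is thus $O((m')^{2/3}J^{-1/3})$.

Finally, given a large $m$, let $J$ be the largest power of two with $J^{J+5}\le m^{1/7}$. Then $J=\Theta(\log m/\log\log m)$. The choices $N=2^tJ^{J+2}$, $t\ge0$, give hypergraphs with $m_t=\Theta(8^tm_0)$ edges, where $m_0=O(m^{1/2})$.

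A greedy choice of disjoint copies reaches exactly $m$ edges, using $O(1)$ copies for each $t$ and fewer than $m_0$ isolated edges. The surplus is additive over disjoint unions, so the total is $O(m^{2/3}J^{-1/3}+m^{1/2})$. □

## 4. Conclusions

We have determined, up to a constant factor in the second term, how far the conflicts between hubs and endpoints can lower the right-hand side of a sum of $m$ inequalities (1). The same argument proves the conjecture of Conlon et al. (2019) for all its pairs $(k,r)$ except $(3,3)$ and $(4,3)$. For these two pairs we have disproved it, and our bounds differ by a factor $(\log\log m)^{1/3}$.

The hub location results are asymptotic, and we have not tested inequalities (2) in a solver. They also do not cover rank inequalities on arbitrary sets of four-index variables, because the quadratic terms used in Lemma 3 may then cancel.
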